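# Graphical Models for Recovering Queries When Heavily Incomplete Records Are Discarded

Claude

*Autonomous unpublished manuscript*

## Abstract

Datasets are often released only after every record with more than $k$ missing entries has been removed. We ask how large $k$ must be for a query to remain recoverable, given a missingness graph. We consider graphs in which the underlying distribution is recoverable before the removal and no latent variable links the data to their missingness mechanisms. If the mechanisms cause one another, the exact threshold for the joint distribution is a clique number. If they share latent causes, it is one plus a treewidth: a tree decomposition gives a closed-form estimand, and a bramble gives two models that the retained records cannot distinguish. We also obtain exact thresholds for causal queries in Markovian substantive models and for a class of longitudinal studies.

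## 1 Introduction

Many incomplete records never reach the analyst. Surveys drop questionnaires with too many blanks, and laboratories drop samples with too many failed measurements. The practice looks harmless because such records contain little. However, they carry information about the missingness process, and that information may be needed to correct the records that remain.

Graphical results on missing data cover the two extremes. Listwise deletion keeps only complete records. The recovery theorems of Mohan et al. [2013], Mohan and Pearl [2014] and their successors assume that every record is kept. We ask about the range between them: *what is the least $k$ such that the records with at most $k$ missing entries determine the query?*

The answer is governed by the edges among missingness mechanisms, which are a main subject of Mohan and Pearl [2014]. Their formula for the joint distribution groups interacting mechanisms into blocks and treats directed and bidirected edges within a block alike. Once records are discarded, the two kinds of edges behave very differently. With $2m$ mechanisms joined in a complete bipartite pattern, directed edges require $k=2$, whereas bidirected edges can require $k=m+1$.

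Section 2 defines the problem. Sections 3 and 4 give recovery formulas for directed and bidirected edges, and section 5 shows that neither can be improved. Section 6 treats causal queries. Section 7 treats longitudinal studies, where both kinds of edges occur together. Sections 8 and 9 discuss earlier work and conclude. All proofs are in the appendix.

## 2 Missingness Graphs and Truncated Data

We use the m-graphs of Mohan et al. [2013]. The substantive variables $V$ are divided into fully observed variables $V_o$ and partially observed variables $V_m$. Each $X\in V_m$ has a binary *mechanism* $R_x$, equal to 1 when $X$ is missing, and a proxy $X^*$ that reveals $X$ when $R_x=0$. Mechanisms have no substantive children, and proxies have no children. A bidirected edge stands for a latent common parent.

A *model* of an m-graph $G$ is a structural causal model with independent latent variables in which each node depends on at most its parents. Every substantive variable has finitely many values, at least two, and we require $P(v,r)>0$.

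Let $R=\{R_1,\dots,R_n\}$ be the set of mechanisms. For $S\subseteq R$, the *pattern* $1_S$ assigns 1 to the members of $S$ and 0 to the rest. We write $|r|$ for the number of ones in a pattern $r$. Throughout the paper we assume:

**(A1)** No bidirected edge joins a substantive variable to a mechanism.

**(A2)** No $X\in V_m$ is adjacent to $R_x$ or joined to it by a path whose intermediate nodes are all colliders.

These are among the hypotheses of Corollary 1 and Theorem 2, respectively, in Mohan and Pearl [2014]. Nabi et al. [2020] showed that (A2) is necessary and sufficient for recovering $P(V,R)$ when all records are kept.

Let $H$ be the graph on $R$ formed by the bidirected edges. Its connected components are called *districts*. By (A1), any substantive model $P(v)$ can be combined with any *missingness process* $P(r|v)$. Moreover $P(r|v)=\prod_D Q_D$, where $Q_D$ is the distribution of district $D$ when its outside parents are held fixed (Tian and Pearl [2002]).

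### 2.1 $k$-Recoverability

**Definition 1 (Depth).** *The $k$-truncated distribution is $P_k=P(V_o,V^*,R\mid |R|\le k)$, where $|R|$ counts the missing entries of a record. A query is $k$-recoverable in $G$ if any two models of $G$ with the same $P_k$ agree on it. Its depth is the least such $k$.*

Nothing is retained about the discarded records. All our recovery formulas are continuous in $P_k$, so substituting empirical frequencies gives consistent estimates.

Define the probability of a complete record and the odds of a pattern by
$$\pi(v)=P(R=0|v),\qquad o(S)=\frac{P(R=1_S|v)}{P(R=0|v)}.$$
We suppress the dependence of $o$ on $v$. The next lemma follows from the recursion of Shpitser [2016] and Sadinle and Reiter [2017].

**Lemma 1.** *If $|S|\le k$, then $o(S)$ is $k$-recoverable for every $v$.*

When $k=n$ the problem is solved, because $1/\pi(v)=\sum_S o(S)$ and
$$P(v)\propto P_k(v,R=0)/\pi(v).\tag{1}$$
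For smaller $k$ some terms of the sum are unavailable. Equation (1) needs $\pi$ only up to a constant, so we can work one variable at a time.

**Definition 2 (Safe variable).** *A substantive variable $W$ is $k$-safe if $\pi(v)/\pi(v')$ is $k$-recoverable whenever $v$ and $v'$ differ only in $W$.*

If all substantive variables are $k$-safe, then $P(V)$ is $k$-recoverable by (1).

## 3 Recovering Joint Distributions from Clique Patterns

Let $J_W$ be the set of mechanisms that are children of $W$. Let $E_W$ consist of $J_W$ and all mechanisms descended from it. A *clique* is a set of mechanisms that are pairwise joined by directed edges. Write $\omega(W)$ for the size of the largest clique in $E_W$, with $\omega(W)=0$ if $E_W$ is empty.

Let $pa_i$ be the set of mechanisms that are parents of $R_i$. For $S\subseteq pa_i$, let $\theta_i(S)$ be the probability that $R_i=0$, given $v$ and given that exactly the parents in $S$ equal 1.

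**Theorem 1.** *If no bidirected edge joins two mechanisms, then every $W$ is $\omega(W)$-safe. For $R_i\in E_W$ and cliques $S\subseteq pa_i\cap E_W$, the probabilities $\theta_i(S)$ are recovered in reverse topological order from*
$$\frac{1-\theta_i(S)}{\theta_i(S)}=\frac{o(S\cup\{R_i\})}{o(S)}\prod_{c:\,R_i\to R_c}\frac{\theta_c(S\cap pa_c)}{\theta_c\big((S\cap pa_c)\cup\{R_i\}\big)}.\tag{2}$$

The cliques are those of the graph itself. Parents of a common child need not be joined first.

**Example 1.** Let $R_1,\dots,R_{n-1}$ point into $R_n$, and let a fully observed $W$ point into every mechanism. The moral graph is complete, and $\log P(r|v)$ can have an interaction of order $n$. Nevertheless, (2) gives
$$\frac1{\pi(v)}=\big(1+o(\{R_n\})\big)\prod_{i<n}\left(1+\frac{o(\{R_i\})+o(\{R_i,R_n\})}{1+o(\{R_n\})}\right).$$
Records with three or more missing entries are not needed.

## 4 Recoverability in the Presence of Latent Common Causes

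A *tree decomposition* of a graph is a tree whose nodes $t$ carry sets of vertices $B_t$, called bags. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. We need a version that covers only part of the graph (see Hodor et al. [2024]).

**Definition 3 (Relative treewidth).** *A partial decomposition of $H$ is a tree decomposition of an induced subgraph $H[L]$ such that each component of $H-L$ has all its neighbors in one bag. These components are its flaps. For $J\subseteq R$, the number $\mathrm{tw}(H,J)+1$ is the least possible size of the largest bag in a partial decomposition with $L\supseteq J$.*

Thus $\mathrm{tw}(H,R)$ is the ordinary treewidth $\mathrm{tw}(H)$, and $\mathrm{tw}(H,\emptyset)=-1$.

For $B\subseteq R$ put $m(B)=\sum_{S\subseteq B}o(S)$. By Lemma 1, $m(B)$ is $|B|$-recoverable.

**Theorem 2.** *If no directed edge joins two mechanisms, then for every partial decomposition of $H$,*
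$$\pi(v)=P(R\setminus L=0\mid v)\;\frac{\prod_{\text{tree edges }tu}m(B_t\cap B_u)}{\prod_{\text{tree nodes }t}m(B_t)}.\tag{3}$$
*Consequently every $W$ is $(\mathrm{tw}(H,J_W)+1)$-safe.*

When $L=R$, the first factor is 1. Taking whole districts as bags gives the block formula of Mohan and Pearl [2014] for these graphs. Smaller bags give formulas that use fewer patterns.

**Example 2.** For $R_1\leftrightarrow R_2\leftrightarrow\cdots\leftrightarrow R_n$, take consecutive pairs as bags. Then
$$P(v)\propto P_2(v,R=0)\,\frac{\prod_{i=1}^{n-1}m(\{R_i,R_{i+1}\})}{\prod_{i=2}^{n-1}m(\{R_i\})}.$$
All $n$ mechanisms form one block, yet the depth is at most 2.

## 5 Non-recoverability Criteria and the Exact Depth

We now show that both bounds are sharp. Define
$$\kappa(W)=\max\{\omega(W),\ \mathrm{tw}(H,J_W)+1\}.$$

**Theorem 3 (Non-recoverability).** *If $k<\kappa(W)$, then $G$ has two missingness processes that depend on $v$ only through $w$ and satisfy*
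$$P'(r|w)=h(w)\,P(r|w)\quad\text{whenever }|r|\le k,\tag{4}$$
*for a nonconstant function $h$. Consequently $P(V)$ is not $k$-recoverable.*

The treewidth part rests on a *bramble*: a family of connected sets, any two of which intersect or are joined by an edge. If $k\le\mathrm{tw}(H,J_W)$, there is a bramble whose members all contain a child of $W$ and cannot all be hit by $k$ mechanisms.

Starting from independent mechanisms, multiply $P(A=0|w)$ by $h(w)$ for each set $A\subseteq R$ that contains a member of the bramble. Two disjoint nonadjacent sets cannot both contain a member, so every independence required by $H$ survives. The complement of any $k$ mechanisms does contain a member, so every retained pattern is multiplied by $h(w)$. In the retained data, this factor cannot be distinguished from a change in $P(w)$. The two models can even be given the same discard rate, so reporting that rate does not remove this obstacle.

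Call $G$ *unmixed* if no mechanism has both a bidirected edge and a directed edge to or from another mechanism. This class contains the graphs of Theorems 1 and 2.

**Theorem 4 (Depth of $P(V)$).** *In an unmixed m-graph, $P(V)$ is $k$-recoverable if and only if $k\ge\kappa(W)$ for every substantive $W$.*

In particular, suppose that some substantive variable points into every mechanism. Then the depth is the clique number if all edges among mechanisms are directed, and the treewidth plus one if all are bidirected.

**Example 3.** Two questionnaires have $m$ items each. Every mechanism of the first is adjacent to every mechanism of the second, and the only substantive parent of any mechanism is a fully observed $W$. Theorem 4 gives the following depths.

| Children of $W$ | Edges directed from first to second | Edges bidirected |
|---|---|---|
| All mechanisms | $2$ | $m+1$ |
| One mechanism of the first questionnaire | $2$ | $1$ |

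Neither kind of edge is always the less demanding one.

**Corollary 1.** *Given $G$ and $k$, deciding whether $P(V)$ is $k$-recoverable is coNP-hard when all edges among mechanisms are directed, and NP-hard when all are bidirected.*

## 6 Recovering Causal Queries

A causal query may tolerate more truncation than the joint distribution. For disjoint $X,Y\subseteq V$, let $A_Y$ consist of $Y$ and all variables with a directed path into $Y$ that avoids $X$.

**Theorem 5.** *Let $G$ be unmixed, with no bidirected edges among substantive variables. The depth of $P(y|do(x))$ is the largest value of $\kappa(W)$ over substantive variables $W$ that belong to $A_Y$ or descend from a member of it.*

Taking $X=\emptyset$ gives the depth of every marginal distribution.

**Example 4.** Let a fully observed randomized treatment $X$ point into an outcome $Y$ and into all $2m$ mechanisms of the bidirected graph in Example 3. Let $Y$ point into one additional mechanism, not its own, which is adjacent to no other mechanism. Then $\kappa(X)=m+1$ and $\kappa(Y)=1$. The effect $P(y|do(x))$ has depth 1, while $P(y)$ has depth $m+1$. Adding an observed common cause of $X$ and $Y$ raises the depth of the effect to $m+1$.

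## 7 Longitudinal Studies

In a panel study, mechanisms within a wave may share latent causes, while the pattern in one wave influences later waves. Call $G$ *layered* if no directed edge lies within a district and, for any districts $D$ and $D'$, either every member of $D$ points into every member of $D'$ or none points into any. Two districts are *adjacent* if one points into the other.

**Theorem 6.** *In a layered m-graph, the depth of $P(V)$ is at most*
$$\ell(G)=\max_{\mathcal K}\sum_{D\in\mathcal K}\big(\mathrm{tw}(H[D])+1\big),$$
*where $\mathcal K$ ranges over sets of pairwise adjacent districts. Equality holds if some substantive variable points into every mechanism.*

**Example 5.** Suppose there are at least two waves. In each wave, two or more mechanisms form a bidirected path. Each wave influences the next, and baseline age influences all mechanisms. The depth is 4, whatever the numbers of waves and items.

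Without layering, the two kinds of edges can reinforce each other much more strongly.

**Theorem 7.** *Suppose $W\to R_1$, and suppose both $R_i\to R_{i+1}$ and $R_i\leftrightarrow R_{i+1}$ for all $i<n$. Then $P(V)$ has depth $n$.*

Either chain alone gives depth at most 2. With both, recovery fails even if the only discarded records are those in which all $n$ partially observed variables are missing.

## 8 Related Work

The closest results are the block formula of Mohan and Pearl [2014] and the complete criterion of Nabi et al. [2020]. Both concern $k=n$. So do the recovery algorithms of Tian [2016], Bhattacharya et al. [2019] and Guo and Nabi [2026], which also reach graphs that violate (A2). Lin and Liu [2026] study complete-case analysis, which corresponds to $k=0$. We know of no earlier graphical characterization for intermediate $k$.

An upper bound is implicit in the log-linear parameterizations of Shpitser [2016] and Sadinle and Reiter [2017]. By the Hammersley–Clifford expansion (Besag [1974]), it suffices that $k$ be the highest order of interaction in $\log P(r|v)$. That order can be $n$ in Examples 1 and 2, where $k=2$ suffices.

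Tikka and Karvanen [2024] and Phung et al. [2025] study patterns that are absent or have no support. In our problem the absent patterns do occur, with unknown probability, and their removal biases the sample. The case $k=n-1$ resembles capture–recapture estimation, in which one cell of a binary table is unobserved (Fienberg [1972]). Theorem 5 uses the argument of Bareinboim and Tian [2015] for selection bias in Markovian models, after determining which variables still drive selection.

Our proofs borrow three further tools. Drton and Richardson [2008] parameterized bidirected models by the probabilities that connected sets are zero. Evans [2018] used parities of latent variables to perturb the uniform distribution, and Lemma 3 is a construction of that kind. Seymour and Thomas [1993] proved the duality between treewidth and brambles. Lemma 2 is a relative form of their theorem, which we prove by the method of Mazoit [2013].

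## 9 Conclusion

Whether heavily incomplete records can be discarded depends on how the missingness mechanisms interact. Under (A1) and (A2), direct influence leads to a clique number and latent confounding leads to a treewidth. Both thresholds are exact and come with explicit estimands. For arbitrary mixtures of the two kinds of edges, Theorem 3 gives a lower bound, and Theorem 7 shows that it can be far from tight. The exact depth of such graphs remains open, as does the cost of truncation in statistical efficiency.

## 10 Appendix

Counterexamples are written with binary substantive variables. For a larger state space, split one value uniformly at random and let all other nodes ignore the split. A *noisy copy* of a bit differs from it with probability $1/4$.

### 10.1 Proof of Lemma 1

Let $R_x\notin T$. The ratio $o(T\cup\{R_x\})/o(T)$ involves only factors $Q_D$ for which $R_x$ is a member or a parent of $D$. If $X$ were a parent of such a district, it would be adjacent to $R_x$ or joined to it by a collider path. By (A2), the ratio therefore does not depend on $x$.

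Define
$$\phi_S(v)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log o(T),\qquad\text{so that}\qquad \log o(S)=\sum_{T\subseteq S}\phi_T(v).$$
For $R_x\in S$, pairing $T$ with $T\cup\{R_x\}$ shows that $\phi_S$ does not depend on $x$.

Let $v_S$ denote the entries missing under $1_S$, and $v_{-S}$ the others. For $|S|\le k$,
$$P_k(v_{-S},R=1_S)=e^{\phi_S(v_{-S})}\sum_{v_S}P_k(v,R=0)\exp\Big(\sum_{T\subsetneq S}\phi_T(v)\Big).$$
Starting from $\phi_\emptyset=0$, this determines $\phi_S$ by induction on $|S|$. ∎

### 10.2 Proof of Theorem 1

Let $S\subseteq pa_i$. By acyclicity, $S$ contains no child of $R_i$. The factorizations of $P(1_{S\cup\{R_i\}}|v)$ and $P(1_S|v)$ differ only at $R_i$ and its children, and those children equal 0 in both patterns. Taking the ratio gives (2).

Now let $R_i\in E_W$, and let $S\subseteq pa_i\cap E_W$ be a clique. Then $S\cup\{R_i\}$ is a clique in $E_W$, so both odds in (2) are $\omega(W)$-recoverable. Each child $R_c$ lies in $E_W$, and both arguments of $\theta_c$ are cliques in $pa_c\cap E_W$. Reverse topological induction thus recovers $\theta_i(S)$.

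Finally, $\pi(v)=\prod_i\theta_i(\emptyset)$, and the factors with $R_i\notin E_W$ do not depend on $W$. ∎

### 10.3 Proof of Theorem 2

Fix $v$ and write $z(A)=P(A=0|v)$ for $A\subseteq R$. Disjoint sets with no edge between them have no common latent parent, so $z$ is multiplicative over such sets.

Assign each flap to a node whose bag contains its neighbors. Let $F_t$ be the union of the flaps assigned to $t$. For a tree edge $tu$, let $U_{tu}$ be the union of $B_s\cup F_s$ over the nodes $s$ on the side of $u$, with $B_t$ removed.

Attaching a leaf for each flap, whose bag consists of the flap and its neighbors, gives a tree decomposition of $H$. The separation property of tree decompositions then shows that:

- $R\setminus B_t$ is partitioned into $F_t$ and the sets $U_{tu}$ for $u$ adjacent to $t$;
- $R\setminus(B_t\cap B_u)$ is partitioned into $U_{tu}$ and $U_{ut}$;
- in each partition, no edge joins different parts.

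Consequently
$$\prod_t z(R\setminus B_t)=\prod_t z(F_t)\prod_{tu}z(U_{tu})z(U_{ut})=z(R\setminus L)\prod_{tu}z\big(R\setminus(B_t\cap B_u)\big).$$
Substitute $z(R\setminus B)=\pi(v)m(B)$. A tree has one more node than it has edges, and (3) follows.

If $L\supseteq J_W$, then $z(R\setminus L)$ does not depend on $W$. For an optimal decomposition, Lemma 1 recovers the other factors with $k=\mathrm{tw}(H,J_W)+1$. ∎

### 10.4 Brambles relative to a set

Two sets *touch* if they intersect or are joined by an edge. Write $N(C)$ for the neighbors of $C$ outside $C$.

**Lemma 2.** *If $0\le k\le\mathrm{tw}(H,J)$, there is a family $\mathcal B$ of pairwise touching connected sets, each meeting $J$, such that every set of at most $k$ vertices is disjoint from some member.*

*Proof.* Call a partial decomposition *small* if its bags have at most $k$ vertices. By hypothesis, every small decomposition has a flap meeting $J$. We may therefore choose an inclusion-minimal family $\mathcal B$ of connected sets meeting $J$ such that:

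(a) every connected superset of a member is a member;

(b) every small decomposition has a flap in $\mathcal B$.

Applying (b) to a decomposition with one bag gives the last assertion of the lemma. It remains to show that members touch.

Suppose $C_1,C_2\in\mathcal B$ do not touch. We may take both to be inclusion-minimal members. Removing $C_i$ from $\mathcal B$ preserves (a), so there is a small decomposition $\mathcal D_i$ whose only flap in $\mathcal B$ is $C_i$. We combine $\mathcal D_1$ and $\mathcal D_2$ to contradict (b).

*A separator.* In $H-C_1-C_2$, let $S$ be a smallest set meeting every path from $N(C_1)$ to $N(C_2)$. By Menger's theorem there are $|S|$ disjoint such paths, each containing exactly one vertex $s\in S$.

Let $Z_1$ be the component of $H-S$ containing $C_1$, and let $Z_2=R\setminus(S\cup Z_1)$. Then $C_2\subseteq Z_2$, and no edge joins $Z_1$ to $Z_2$. The segment $P^i_s$ between $N(C_i)$ and $s$ lies in $Z_i\cup\{s\}$.

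*Restricting the decompositions.* For every flap $F\ne C_1$ of $\mathcal D_1$, attach a leaf with bag $F\cup N(F)$ to a bag containing $N(F)$. This gives a tree decomposition of $H-C_1$. Replace each bag $B$ by
$$(B\cap Z_2)\cup\{s\in S:\ P^1_s\text{ meets }B\}.$$
The segments are disjoint and avoid $Z_2$, so no bag grows. Each segment is connected, so the bags meeting it form a subtree. The result is therefore a tree decomposition of $H[Z_2\cup S]$. An original bag containing $N(C_1)$ now contains $S$.

A segment that meets a flap $F$ also meets $N(F)$, because it starts in $N(C_1)$, outside $F$. Hence the vertices in the new leaf bag of $F$ but not in its neighboring bag are exactly those of $F\cap Z_2$.

Treat $\mathcal D_2$ symmetrically to obtain a tree decomposition of $H[Z_1\cup S]$.

*Combining them.* Join the two trees by an edge between original nodes whose bags now contain $S$. This gives a tree decomposition of $H$. Delete the attached leaves. What remains is a small decomposition. Each of its flaps lies in a flap $F\neq C_i$ of some $\mathcal D_i$. Since $F\notin\mathcal B$, property (a) implies that none of the new flaps belongs to $\mathcal B$. This contradicts (b). ∎

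### 10.5 Constructing missingness processes

A distribution with the required independences need not arise from a latent variable model, so we construct the models explicitly. Put $\sigma_i=(-1)^{r_i}$ and $\sigma_A=\prod_{i\in A}\sigma_i$, identifying mechanisms with their indices.

**Lemma 3.** *Let $\mathcal C$ be a finite list of nonempty connected sets of $H$, with repetitions allowed. For $i\in C\in\mathcal C$, let $a_{i,C}$ be a function of the non-latent parents of $R_i$, and suppose $\sum_{C\ni i}|a_{i,C}|<1$ for every $i$. Then $G$ has a positive missingness process*
$$P(r|v)=2^{-n}\sum_{\mathcal P}\ \prod_{C\in\mathcal P}\Big(\sigma_C\prod_{i\in C}a_{i,C}\Big),\tag{5}$$
*where $\mathcal P$ ranges over sublists of pairwise disjoint sets, including the empty sublist. The distribution of its latent variables does not depend on the coefficients.*

*Proof.* Choose a spanning tree for each entry $C$. Place an independent fair sign $U_{e,C}$ on each of its edges $e$, as a coordinate of the latent variable of $e$. Given its parents and these signs, let $R_i=r_i$ with probability
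$$\tfrac12\Big(1+\sigma_i\sum_{C\ni i}a_{i,C}\prod_{e\ni i}U_{e,C}\Big)>0.$$
Multiply over $i$ and expand. In each term, every index selects either 1 or an entry $C$ containing it. The term averages to zero unless, for every entry $C$ and every edge of its tree, both endpoints select $C$ or neither does. Since the tree is connected, either all members of $C$ select it or none does. The surviving terms are those of (5). ∎

**Lemma 4.** *If $0\le k\le\mathrm{tw}(H,J)$, there is a function $f(r)$ that has uniform mean 1, vanishes for $|r|\le k$, and has the following property. For all sufficiently small $|t|$,*
$$\mu_t(r)=2^{-n}\,\frac{1+tf(r)}{1+t}$$
*is generated by a latent variable model of $H$ in which only the equations of the mechanisms in $J$ depend on $t$.*

*Proof.* Take $\mathcal B$ from Lemma 2. Let $\delta(A)=1$ if $A$ contains a member of $\mathcal B$, and let $\delta(A)=0$ otherwise. The indicators of the events $\{A=0\}$, for $A\subseteq R$, form a basis for functions of $r$. There is therefore a unique $f$ such that, under the uniform distribution,
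$$\mathbb E[f\mid A=0]=1-\delta(A)\qquad\text{for all }A\subseteq R.$$
Taking $A=\emptyset$ gives $\mathbb Ef=1$. If $|S|\le k$, then $\delta(R\setminus S)=1$, so $\sum_{T\subseteq S}f(1_T)=0$. Induction on $|S|$ gives $f(1_S)=0$.

For small $|t|$, $\mu_t$ is a positive distribution, and
$$\mu_t(A=0)=2^{-|A|}(1+t)^{-\delta(A)}.\tag{6}$$
If $A$ and $A'$ do not touch, then $\delta(A\cup A')=\delta(A)+\delta(A')$, because the members of $\mathcal B$ are connected and pairwise touching. Applying (6) to all subsets of $A$ and $A'$ shows that these two sets are independent under $\mu_t$. Equation (6) also shows that $R\setminus J$ is uniformly distributed, since every member of $\mathcal B$ meets $J$.

For nonempty $C$, let $\varepsilon_C(t)$ be the joint cumulant of $(\sigma_i)_{i\in C}$ under $\mu_t$. A joint cumulant vanishes when its arguments split into two nonempty independent groups. Thus $\varepsilon_C(t)=0$ if $C$ is disconnected. It also vanishes if $C\cap J=\emptyset$, because those signs are independent with mean zero. By continuity, $\varepsilon_C(t)\to0$ as $t\to0$ for every $C$.

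Fourier expansion and the moment–cumulant formula give
$$\mu_t(r)=2^{-n}\sum_A\sigma_A\,\mathbb E_{\mu_t}[\sigma_A]=2^{-n}\sum_{\mathcal P}\prod_{C\in\mathcal P}\varepsilon_C(t)\sigma_C,$$
where $\mathcal P$ ranges over collections of disjoint connected sets meeting $J$.

For each such set choose $i_C\in C\cap J$. With $\eta=2^{-n}$, put
$$a_{i,C}=\eta\quad(i\ne i_C),\qquad a_{i_C,C}=\varepsilon_C(t)/\eta^{|C|-1}.$$
For small $|t|$ all coefficients have absolute value at most $\eta$. Each index lies in at most $2^{n-1}$ sets, so Lemma 3 applies and yields $\mu_t$. Only coefficients at members of $J$ depend on $t$. ∎

### 10.6 Proof of Theorem 3

*Case 1: $k<\omega(W)$.* Choose a clique $K\subseteq E_W$ of size $k+1$, with topologically first member $R_c$. Choose a directed path from $W$ to $R_c$ through mechanisms. It meets $K$ only at $R_c$.

Under $P$, let $W$ be a fair bit and let each later node on the path be a noisy copy of its predecessor. Let all other mechanisms be independent fair bits. Define
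$$P'(w,r)\propto P(w,r)\big(1+\mathbf 1\{\text{all members of }K\text{ equal }1\}\big).$$
The marginal distribution of the path is reweighted by $1+2^{-k}r_c$, so it remains a Markov chain. The other members of $K$ depend on the path only through $R_c$. Their conditional distribution factorizes in $G$ because $K$ is a clique. The remaining mechanisms stay independent.

Thus $P'(r|w)$ is a missingness process of $G$. A pattern with at most $k$ ones cannot cover $K$, so (4) holds with the nonconstant function
$$h(w)=\big(1+2^{-k}P(R_c=1|w)\big)^{-1}.$$

*Case 2: $k\le\mathrm{tw}(H,J_W)$.* Apply Lemma 4 with $J=J_W$. Choose a small $t>0$ and put $t_w=(-1)^wt$. Let $P(r|w)=2^{-n}$ and $P'(r|w)=\mu_{t_w}(r)$. Only children of $W$ use $w$, so both are processes of $G$. Equation (4) holds with $h(w)=1/(1+t_w)$.

*Conclusion.* In either case, let $P(v)$ be uniform and let $P'(v)\propto P(v)/h(w)$. Both make the substantive variables independent, so both are compatible with $G$. By (4), $P'(v,r)$ is a constant multiple of $P(v,r)$ on $|r|\le k$. Hence $P'_k=P_k$, although $P'(V)\ne P(V)$. In Case 2 the constant is 1, so the discard rates also agree. ∎

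### 10.7 Proofs of Theorem 4 and Corollary 1

Necessity in Theorem 4 is Theorem 3. For sufficiency, divide $R$ into the mechanisms that have a bidirected edge and the rest. Since $G$ is unmixed, no edge joins the two parts, and the first contains no directed edge.

Both $P(r|v)$ and $\pi(v)$ factor over the two parts. For $S$ within one part, $o(S)$ equals the corresponding odds for that part alone. Apply Theorem 2 to the first part, restricting an optimal partial decomposition to it, and apply Theorem 1 to the second. Each $W$ is then $\kappa(W)$-safe, and (1) recovers $P(V)$.

For the corollary, take an undirected graph $\Gamma$ with one mechanism for each vertex. Let a fully observed $W$ be the only substantive parent of every mechanism. Then (A1) and (A2) hold. Orienting $\Gamma$ acyclically makes the depth its clique number. Making its edges bidirected makes the depth $\mathrm{tw}(\Gamma)+1$. Deciding whether the clique number exceeds a given bound is NP-complete (Karp [1972]), as is deciding whether the treewidth is at most a given bound (Arnborg et al. [1987]). ∎

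### 10.8 Proof of Theorem 5

*(Sufficiency.)* Let $T=\{W:\kappa(W)>k\}$, and suppose no member of $T$ belongs to or descends from $A_Y$. Fix reference values $v^0$ for $V\setminus T$. These variables are $k$-safe by section 10.7. Changing them one at a time recovers $\pi(v_T,v^0)/\pi(v)$. We therefore recover
$$\tilde P(v)\propto P_k(v,R=0)\frac{\pi(v_T,v^0)}{\pi(v)}\propto P(v)\,\pi(v_T,v^0).$$
Each $Z\in A_Y$ is independent of its nondescendants given its parents, so $\tilde P(z|pa(Z))=P(z|pa(Z))$. The truncated factorization formula gives
$$P(y|do(x))=\sum_{A_Y\setminus Y}\ \prod_{Z\in A_Y}\tilde P(z|pa(Z)).$$

*(Necessity.)* Suppose $\kappa(W)>k$ and $W$ belongs to or descends from $A_Y$. Then some $Z$ has a directed path to $W$ and a directed path to some $Y_1\in Y$ that avoids $X$. Either path may have length zero. Replacing $Z$ by their last common node, we may assume that they share only $Z$.

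Under $P(v)$, let $Z$ be a fair bit and let later nodes on the two paths be noisy copies of their predecessors. Let all other variables be independent fair bits. Combine $P(v)$ and $P'(v)\propto P(v)/h(w)$ with the respective processes of Theorem 3. As before, $P_k=P'_k$.

The reweighting leaves the path to $W$ a Markov chain and preserves the transition probabilities on the path to $Y_1$. Thus $P'(v)$ is compatible with $G$. Since $h$ is nonconstant and $W$ depends on $Z$, we have $P'(Z=1)\ne1/2$, and hence $P'(Y_1=1)\ne1/2=P(Y_1=1)$. In both models, intervening on $X$ leaves the distribution of $Y_1$ unchanged. The causal queries therefore differ. ∎

### 10.9 Proof of Theorem 6

Put $k_D=\mathrm{tw}(H[D])+1$. Since $G$ is acyclic and layered, the directed graph of districts is acyclic.

*(Upper bound.)* Call $S\subseteq R$ *light* if the districts it meets are pairwise adjacent and $|S\cap D|\le k_D$ for each $D$. Light sets have size at most $\ell(G)$, and their subsets are light.

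Let $pa(D)$ denote the mechanisms that are parents of $D$. For $S\subseteq pa(D)$ and $T\subseteq D$, write $Q_D(T|S)$ for the probability that exactly $T$ equals 1 in $D$, given $v$ and parent pattern $1_S$. We recover $Q_D(\emptyset|S)$ for all light $S\subseteq pa(D)$ by reverse topological induction on $D$.

If $|T|\le k_D$, then $S\cup T$ is light. Comparing factorizations gives
$$\frac{Q_D(T|S)}{Q_D(\emptyset|S)}=\frac{o(S\cup T)}{o(S)}\prod_{C:\,D\to C}\frac{Q_C\big(\emptyset\mid S\cap pa(C)\big)}{Q_C\big(\emptyset\mid (S\cap pa(C))\cup T\big)}.$$
The right side is $\ell(G)$-recoverable by Lemma 1 and induction. The distribution $Q_D(\cdot|S)$ comes from a purely bidirected model on $H[D]$. Equation (3), applied with an optimal tree decomposition of $H[D]$, therefore recovers $Q_D(\emptyset|S)$. Finally, $\pi(v)=\prod_DQ_D(\emptyset|\emptyset)$.

*(Lower bound.)* Let $W$ point into every mechanism, and let $D_1,\dots,D_s$, in topological order, attain $\ell(G)$. Obtain $f_j$ from Lemma 4 for $H[D_j]$, with $J=D_j$ and $k=k_{D_j}-1$. For small $t>0$, put $t_w=(-1)^wt$ and
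$$P'(r|w)=2^{-n}\,\frac{1+t_w\prod_jf_j(r_{D_j})}{1+t_w}.$$
Each $f_j$ has mean 1. Hence, given $w$ and $D_1,\dots,D_{j-1}$, district $D_j$ has the distribution of Lemma 4 with parameter $t_w\prod_{i<j}f_i$. This parameter is small and depends only on common parents of the members of $D_j$. All other mechanisms are independent fair bits. Thus $P'$ is a process of $G$.

If $|r|<\ell(G)$, some $D_j$ contains fewer than $k_{D_j}$ ones, and the product vanishes. So (4) holds for $k=\ell(G)-1$, with uniform $P(r|w)$ and $h(w)=1/(1+t_w)$. The last step of section 10.6 completes the proof. ∎

### 10.10 Proof of Theorem 7

For each nonempty $A\subseteq\{1,\dots,n\}$, list a separate copy $C_A$ of $\{1,\dots,\max A\}$. Put $\eta=2^{-n}$. For $2\le i\le\max A$, let
$$a_{i,C_A}=\begin{cases}\eta&\text{if }i-1\in A,\\ \eta\,\sigma_{i-1}&\text{if }i-1\notin A.\end{cases}$$
Let $a_{1,C_A}=\varepsilon_A(w)/\eta^{|C_A|-1}$, where the numbers $\varepsilon_A(w)$ are sufficiently small and otherwise arbitrary. Then
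$$\sigma_{C_A}\prod_{i\in C_A}a_{i,C_A}=\varepsilon_A(w)\sigma_A.$$
All listed sets contain 1, so no two are disjoint. Lemma 3 therefore gives the process
$$P'(r|w)=2^{-n}\Big(1+\sum_{A\ne\emptyset}\varepsilon_A(w)\sigma_A\Big).$$
Every process $P'(r|w)$ sufficiently close to uniform has this form. In particular, for small $t>0$ and $t_w=(-1)^wt$, we may take
$$P'(r|w)=\frac{2^{-n}+t_w\mathbf 1\{|r|=n\}}{1+t_w}.$$
Equation (4) holds for $k=n-1$ with uniform $P(r|w)$. By the last step of section 10.6, $P(V)$ is not $(n-1)$-recoverable. It is $n$-recoverable by Lemma 1 and (1). ∎
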